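# Identifying Causal Effects in Mendelian Randomization without Valid Instruments by Borrowing from Auxiliary Outcome Traits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelian randomization (MR) usually handles pleiotropy by assuming that valid instruments form a majority or plurality, or that pleiotropic effects are unrelated to instrument strength. Heritable confounders can defeat both assumptions. We show that auxiliary outcome traits can identify the causal effect in this situation, and we determine how many are needed. In our model each variant acts through at most $s$ of $r$ hidden confounders shared by the outcomes. It may also have a balanced direct effect, of unknown distribution, on every outcome. No instrument needs to be valid, and both the confounder loadings and the causal effects on the auxiliary traits are unknown. We prove that the smallest number of outcomes giving generic identification is $(1+o(1))\,s\log_2(r/s)$ as $r\to\infty$ with $s\le r^{1/5}$. For $s=1$ we locate it to within two outcomes for every $r\ge2$. About twice as many suffice for every non-degenerate distribution of genetic effects and almost all loadings. A closed-form estimator, computed from summary statistics on $K$ weak instruments, is root-$K$ consistent and asymptotically normal. Without direct effects, the threshold falls to exactly $s+1$.

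**Key Words:** Coheterogeneity; Correlated pleiotropy; Identification; Instrument borrowing; Invalid instruments; Mendelian randomization.

## 1 Introduction

Genetic variants associated with an exposure often act through heritable confounders. Their pleiotropic effects are then correlated with their strength as instruments, which violates the InSIDE assumption behind Egger regression and random-effects methods (Bowden et al., 2015; Zhao et al., 2020). The usual remedy is to assume that valid instruments form a majority or plurality (Kang et al., 2016; Hartwig et al., 2017; Guo et al., 2018; Burman et al., 2026). Even then, inference is hard when pleiotropic effects are comparable to standard errors. In the idealised single-outcome problem with a fixed fraction of $K$ instruments invalid, the minimax error is of order $(\log K)^{-1/2}$ (Kotekal and Gao, 2024). Other approaches rely on parametric mixtures (Morrison et al., 2020), heteroscedasticity in individual-level data (Tchetgen Tchetgen et al., 2021), or independent non-Gaussian direct effects (Mo and Zhao, 2026).

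Chattopadhyay and Chatterjee (2026) observed that related outcomes share confounders, so that pleiotropy in one trait carries information about pleiotropy in another. They introduced a coheterogeneity statistic to detect such sharing, and showed empirically that a second outcome improves mode-based and outlier-based estimators. Their methods still depend on valid instruments, and their asymptotic theory concerns the statistic rather than the causal estimate. They also asked whether more than two outcomes would give further robustness, noting the difficulty of density estimation in higher dimensions. Other multi-outcome MR methods are built on Bayesian parametric models (Zuber et al., 2023; Kang et al., 2026).

In this article, we show that enough auxiliary outcomes remove the need for valid instruments altogether. We work with a nonparametric, many-outcome version of the shared-confounder model of Chattopadhyay and Chatterjee. Apart from noise and direct effects, the Wald ratios of the variants acting through a given set of confounders lie on an affine subspace through the vector of causal effects. The causal effects are therefore located where these subspaces meet. We recover this point at the root-$K$ rate from a matrix of cross-trait moments, without classifying any variant or estimating any density. We then prove matching upper and lower bounds on the number of outcomes required.

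The closest identification results are for individual-level data. In the linear model of Zhou et al. (2024), effects are identified from at least $2r+3$ outcomes when the exposure has no effect on sufficiently many of them; see also Wang et al. (2017). We put no restriction on the causal effects, and $r$ may be exponential in the number of outcomes. Several of our tools are borrowed. Vanishing polynomials and their derivatives were used to fit unions of subspaces by Vidal et al. (2005). Moment matrices were corrected for known Gaussian noise by Markovsky et al. (2004) and González-Sanz et al. (2025). Splitting conditionally independent variables into blocks is the method of Allman et al. (2009), who showed that $2\lceil\log_2 r\rceil+1$ binary variables generically identify $r$ latent classes. Uniqueness of sparse dictionaries from noiseless data was studied by Hillar and Sommer (2015). What we add is the identification of the causal effect, the estimating equation, and the threshold under unknown direct effects.

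## 2 Methods

### 2.1 Background Setup and Notations

Let $X$ be the exposure, $Y_1$ the primary outcome and $Y_2,\dots,Y_L$ the auxiliary outcomes. We have $K$ independent variants, selected in a separate sample. Variant $k$ has associations $\mathbf b_k=(\beta_{X,k},\beta_{Y,k})\in\mathbb R^{1+L}$, and we observe $\hat{\mathbf b}_k\sim\mathcal N(\mathbf b_k,\Omega_k)$ with $\Omega_k$ known. The matrix $\Omega_k$ need not be diagonal, so samples may overlap. The variants are independent draws from one distribution, which stays fixed as $K\to\infty$. Instrument strength therefore does not grow. We drop the index $k$ when possible.

The outcome associations satisfy
$$
\beta_Y=\theta\beta_X+\alpha+\delta,\qquad \alpha=\Lambda\phi+\zeta, \tag{1}
$$
where $\theta\in\mathbb R^L$ is the vector of causal effects. The pleiotropic terms are as follows.

* **Shared confounders.** The vector $\phi\in\mathbb R^r$ holds the effects of the variant on $r$ hidden confounders. The unknown $L\times r$ matrix $\Lambda$ holds their effects on the outcomes.
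* **Outcome-specific confounders.** A variant with $\phi=0$ may instead act through a confounder of a single outcome. Thus $\zeta$ has at most one nonzero coordinate, and $\zeta=0$ whenever $\phi\ne0$.
* **Direct effects.** The vector $\delta$ satisfies
$$
\mathbb E\Big(\prod_{l\in S}\delta_l\ \Big|\ \beta_X,\phi,\zeta\Big)=0\quad\text{for every nonempty }S\subseteq\{1,\dots,L\}. \tag{2}
$$

Condition (2) holds if the $\delta_l$ are conditionally independent with mean zero. Their distributions are unknown and may depend on the outcome and on all other features of the variant. We write $G$ for the unknown joint law of $(\beta_X,\phi,\zeta)$. The generative model of Chattopadhyay and Chatterjee (2026), with balanced direct effects, is the case $L=2$, $r=1$.

An *architecture* is a family $\mathcal T$ of nonempty subsets of $\{1,\dots,r\}$, each of size at most $s$ and none containing another. We assume that the support of $\phi$ is always contained in some $T\in\mathcal T$. The architecture is *complete* if it consists of all subsets of size $s$. We write $\mathbb R^T$ for the vectors supported on $T$.

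We call $G$ *non-degenerate* if, for each $T\in\mathcal T$, no nonzero homogeneous polynomial in $(\beta_X,\phi_T)$ vanishes almost surely on the event $\{\operatorname{supp}\phi=T\}$. It is enough that $(\beta_X,\phi_T)$ has a joint density for some positive fraction of the variants with support $T$. The remaining variants may, for example, affect $X$ only through the confounders.

We say that $\theta_l$ is *identified* at a parameter point if every point of the model with the same $\mathcal T$ and the same law of $(\hat{\mathbf b},\Omega)$ has the same $\theta_l$. The competing point may have any loadings, any $G$, degenerate or not, and any direct effects satisfying (2).

### 2.2 A Higher-Order Measure of Coheterogeneity

The points $(\beta_X,\theta\beta_X+\Lambda\phi)$ lie in a union of subspaces, each containing the direction $(1,\theta)$. A polynomial that vanishes on this union still vanishes there after differentiation in that direction. We find such polynomials from moments. To remove the direct effects, we never raise an outcome to a power above one.

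Choose disjoint sets of outcomes $A\ni1$ and $B$, and a degree $d\ge2$. Write $y^S=\prod_{l\in S}y_l$. Let $\mathcal P$ be the span of the monomials $x^{d-|S|}y^S$ with $S\subseteq A$ and $|S|\le d$. Let $\mathcal Q$ be the span of the monomials $x^{d+2-|S|}y^S$ with $S\subseteq B$ and $|S|\le d+2$. Define matrices indexed by these monomials:
$$
M_{q,p}=\mathbb E\{q(\mathbf b)p(\mathbf b)\},\qquad
(H_k)_{q,p}=\Big[\exp\Big(-\tfrac12\sum_{i,j}\Omega_{k,ij}\,\partial_i\partial_j\Big)(qp)\Big](\hat{\mathbf b}_k). \tag{3}
$$
The exponential series terminates on polynomials, and it inverts Gaussian smoothing. Hence $\mathbb E H_k=M$, and $\hat M=K^{-1}\sum_kH_k$ is unbiased.

The operators $D_0=x\,\partial/\partial x$ and $D_l=x\,\partial/\partial y_l$, $l\in A$, map $\mathcal P$ into itself. Put $D(t)=D_0+\sum_{l\in A}t_lD_l$, and let $\Pi$ be the orthogonal projection onto $\ker M$. Our estimating equation is linear in $t$:
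$$
M\,D(t)\,\Pi=0. \tag{4}
$$
Let $\hat\Pi$ project onto the eigenvectors of $\hat M^\top\hat M$ with eigenvalues at most $K^{-1/2}$. The estimator is the least-squares solution
$$
\hat\theta_A=\arg\min_t\|\hat M D(t)\hat\Pi\|_F. \tag{5}
$$
To describe its variance, let $J_l=MD_l\Pi$ and $\Gamma=(\langle J_l,J_{l'}\rangle)_{l,l'\in A}$, with the Frobenius inner product. With $M^+$ the Moore–Penrose inverse, set
$$
\psi(H)=-\Gamma^{-1}\Big(\big\langle J_l,\ \{HD(\theta_A)-MD(\theta_A)M^+H\}\Pi\big\rangle\Big)_{l\in A}. \tag{6}
$$

Finally, call a pair $(m,d)$ *admissible* if one of the following holds.

* **(S1)** $m=s(n+1)+1$ and $d=sh+1$, for integers $n\ge h\ge1$ with $\binom nh>\sum_{j=1}^s\binom{r-1}{j}\binom{h-1}{j-1}$.
* **(S2)** $\mathcal T$ is complete, $d=\lfloor m/2\rfloor\ge2$, $sm^3\le r$, and $\binom md\ge2\binom rs\binom{d+s}{s}$.

For $s=1$, (S1) says that $\binom nh\ge r$ and $m=n+2$. In general it can be met with $m=O(s^2\log 2r)$. Condition (S2) gives the sharp order for large $r$.

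**Theorem 1 (Identification and asymptotic normality).** *Assume (C1)–(C2) in Appendix A.1. Let $G$ be non-degenerate and $\bigcap_{T\in\mathcal T}T=\emptyset$. Suppose that either*

*(a) $d=s+1$, the sets $A$ and $B$ are unions of $s+1$ and $s+3$ disjoint groups of outcomes respectively, and the rows of $\Lambda$ in each group have rank $r$; or*

*(b) $(m,d)$ is admissible, $|A|=m$, $|B|=m+2$, and $\Lambda$ lies outside a Lebesgue-null set determined by $G$.*

*Then the following hold for every $\theta$ and every law of $\delta$ satisfying (2).*

*(i) **Identification.** $\theta_A$ is identified and is the only solution of (4).*

*(ii) **Asymptotic normality.** $\sqrt K(\hat\theta_A-\theta_A)\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma=\mathbb E\{\psi(H_1)\psi(H_1)^\top\}$ and $\Sigma_{11}>0$.*

*(iii) **Variance estimation.** Let $\hat\psi$ be (6) with $(M,\Pi,\theta_A)$ replaced by $(\hat M-\hat M\hat\Pi,\hat\Pi,\hat\theta_A)$. Then $\hat\Sigma=K^{-1}\sum_k\hat\psi(H_k)\hat\psi(H_k)^\top\xrightarrow{p}\Sigma$, so the Wald interval for $\theta_1$ has the nominal asymptotic coverage.*

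**Remark 1.** The condition on $\mathcal T$ says that no confounder occurs in every pattern, and it cannot be dropped. Suppose that $a$ belongs to every $T$ and that $\zeta=0$. Replacing $\phi_a$ by $\phi_a-t\beta_X$ and adding $t$ times column $a$ of $\Lambda$ to $\theta$ leaves the data unchanged.

**Remark 2.** Case (a) is an explicit condition, and it allows confounders that affect only some of the outcomes. Case (b) needs far fewer outcomes when $r$ is large. In both cases the estimator uses only $A$, $B$ and $d$. It does not use $\Lambda$, $\mathcal T$, or even the standard errors of the outcome associations, provided the off-diagonal entries of $\Omega_k$ are known.

### 2.3 The Number of Outcomes Needed

Let $\mathcal T$ be complete, with $1\le s<r$. Let $\omega$ be the sum, over all $T$ with $|T|\le s$, of Lebesgue measure on $[-1,1]^T$, where the empty set contributes a point mass at zero. Let $\mathcal G$ be the class of laws with $\zeta=0$ under which $(\beta_X,\phi)$ has a density with respect to $dx\,d\omega$, $x\in[-1,1]$, that is bounded above and away from zero. We give $\mathcal G$ the $L^\infty$ distance between densities.

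Say that $L$ outcomes are *sufficient* if, for almost every $\Lambda$, there is a dense open set of $G\in\mathcal G$ on which $\theta_1$ is identified, whatever $\theta$ and the law of $\delta$. Let $L^*(r,s)$ be the smallest sufficient $L$. Put
$$
\xi=\log_2(r/s),\qquad n_r=\min\Big\{n:\binom{n}{\lfloor n/2\rfloor}\ge r\Big\}.
$$

**Theorem 2 (Sharp threshold).** *Under (C1)–(C2), the following hold.*

*(i) **Necessity.** Suppose that $L\le s\lfloor\xi\rfloor$, or that $s=1$ and $\binom L{\lfloor L/2\rfloor}\le r$. Then for almost every $\Lambda$, every $\theta$ and every $G\in\mathcal G$, there are bounded, conditionally independent direct effects under which $\theta_1$ is not identified. This remains true if $\Lambda$ is known.*

*(ii) **Sufficiency.** If $(m,d)$ is admissible, every $L\ge m$ is sufficient. On the dense open set, all conclusions of Theorem 1 hold with $|A|=m$, $B=\emptyset$ and $\mathcal Q=\operatorname{span}\{x^i:0\le i<\dim\mathcal P\}$.*

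*(iii) **Threshold.** For every $r\ge2$, we have $n_r\le L^*(r,1)\le n_r+2$. For all sufficiently large $r$ and all $s\le r^{1/5}$,*
$$
s\lfloor\xi\rfloor<L^*(r,s)\le\big\lceil s(\xi+2\log_2\xi+8)\big\rceil .
$$
*In particular, $L^*(r,s)=(1+o(1))\,s\log_2(r/s)$.*

In both regimes of part (iii), Theorem 1(b) shows that $(2+o(1))L^*(r,s)$ outcomes suffice, as $r\to\infty$, for every non-degenerate $G$ and almost every $\Lambda$.

### 2.4 Pleiotropy through Confounders Only

The order $s\log(r/s)$ is familiar from compressed sensing (Donoho, 2006). Here the logarithm is the cost of the unknown direct effects. When they are absent, neither the logarithm nor generic loadings are needed.

**Theorem 3 (No direct effects).** *Assume (C1)–(C2) and $\delta=0$. Suppose that $\alpha$ lies in $V_1\cup\dots\cup V_R$, where the $V_i$ are unknown proper subspaces of $\mathbb R^L$, none containing another, with $\bigcap_iV_i=\{0\}$. Suppose also that no nonzero homogeneous polynomial on $\mathbb R\times V_i$ vanishes at $(\beta_X,\alpha)$ almost surely on $\{\alpha\in V_i\}$. Let $A=\{1,\dots,L\}$, and let $\mathcal P=\mathcal Q$ consist of all homogeneous polynomials of a degree $d\ge R$ in $(x,y)$. Then $\theta$ is the only solution of (4), and parts (ii) and (iii) of Theorem 1 hold.*

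**Remark 3.** Take the complete architecture with $\zeta=0$ and non-degenerate $G$. If $L=s+1$ and any $s+1$ columns of $\Lambda$ are linearly independent, the spaces $\Lambda\mathbb R^T$ are distinct hyperplanes with trivial intersection. Theorem 3 then applies, however large $r$ is. If $L\le s$ and $\Lambda$ is generic, then $\Lambda\mathbb R^T=\mathbb R^L$, and every value of $\theta$ fits the data. The threshold is therefore exactly $s+1$.

## 3 Worked examples

First take two outcomes and no direct effects. Let each variant act through at most one of two confounders whose loading vectors are not proportional. Theorem 3 applies with $d=2$, and $M$ is a $6\times6$ matrix of fourth moments. Its null space is spanned by one quadratic $y^\top Wy+2x\,c^\top y+c_0x^2$, the product of the equations of two planes, and $\theta=-W^{-1}c$. The model of Chattopadhyay and Chatterjee (2026) has one shared and two outcome-specific confounders. Without direct effects it is covered by $d=3$. In that model a single auxiliary trait gives root-$K$ inference even when every instrument is invalid for at least one outcome.

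Now allow direct effects and keep $s=1$. Table 1 evaluates the bounds of Theorems 1 and 2.

**Table 1.** *Numbers of outcomes for $s=1$. The last column is the highest moment used with the preceding column.*

| Shared confounders $r$ | Necessary | Sufficient for generic $G$ | Sufficient for every non-degenerate $G$ | Moment order |
|---|---|---|---|---|
| 2 | 2 | 4 | 10 | 6 |
| 10 | 5 | 7 | 16 | 8 |
| 100 | 9 | 11 | 24 | 12 |
| 1000 | 13 | 15 | 32 | 14 |

Extra outcomes can be exchanged for lower moments. Taking $h=1$ and $n=r$ in (S1), sixth moments suffice for any $r$ once $L\ge2r+6$.

## 4 Discussion

We have shown that shared confounding can identify causal effects when no valid instrument is available, and that the number of outcomes required grows only logarithmically with the number of confounders. For each fixed panel of outcomes the rate is root-$K$. Adding outcomes therefore does not bring the loss of rate associated with multivariate density estimation.

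The results also bear on the choice of auxiliary traits. Strong coheterogeneity can help a method that searches for valid instruments. For the present approach, perfect coheterogeneity produced by a single confounder is the unidentified case of Remark 1. What matters here is a panel on which different confounders have different profiles.

There are limitations. Sparsity of $\phi$ is assumed exactly, and any pathway that makes direct effects violate (2) must be counted among the confounders. The limit theory is pointwise. The variance may be large when the degree is high or the model is close to degenerate, and we have not assessed finite-sample performance. We also do not know whether the factor of two between generic and arbitrary non-degenerate effect distributions is necessary.

## Appendix A Regularity conditions and proofs

### A.1 Regularity conditions and proof of Theorem 1

* **(C1)** *Sampling.* The vectors $(\beta_X,\phi,\zeta,\delta,\Omega,\hat{\mathbf b})$ are independent and identically distributed across variants. Given the other entries, $\hat{\mathbf b}\sim\mathcal N(\mathbf b,\Omega)$.
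* **(C2)** *Moments.* $\Omega$ is positive definite, and $\beta_X,\phi,\zeta,\delta,\Omega$ have finite moments of all orders.

Call a real matrix *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic. A matrix whose entries are integer polynomials in $\Lambda$ attains its maximal rank at every generic $\Lambda$. Two generic matrices of the same size are related by an isomorphism of the fields they generate, so ranks obtained from them by rational operations agree.

Let $\Lambda_A$ be the rows of $\Lambda$ indexed by $A$, with columns $\lambda_a$. Put $V_T=\Lambda_A\mathbb R^T$ and $C=\bigcup_{T\in\mathcal T}V_T$. Let $P_j$ be the span of the monomials $u^S$ with $S\subseteq A$ and $|S|=j$. Let $I_j\subseteq P_j$ consist of the forms vanishing on $C$. For $v\in\mathbb R^A$, write $\partial_v=\sum_{l}v_l\,\partial/\partial u_l$. The key algebraic fact is proved in Appendix A.2.

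**Lemma 1 (Rigidity).** *Let $\bigcap_{T\in\mathcal T}T=\emptyset$. Suppose that (a) holds, or that $(m,d)$ is admissible, $|A|=m$ and $\Lambda_A$ is generic. If $\partial_vI_j\subseteq I_{j-1}$ for all $2\le j\le d$, then $v=0$.*

**Proof of Theorem 1.**

*Step 1. Residual coordinates.* The substitution $y=\theta x+u$ maps each of $\mathcal P$ and $\mathcal Q$ onto itself. From now on we write polynomials in $(x,u)$. Because $A$ and $B$ are disjoint, a product $qp$ has degree at most one in each $u_l$. Expanding it in $\delta$ and using (2) gives
$$
M_{q,p}=\mathbb E\{q(\beta_X,\alpha)\,p(\beta_X,\alpha)\}. \tag{7}
$$
By the chain rule,
$$
D(\theta_A+v)=x\,\partial_x+x\,\partial_v. \tag{8}
$$
The elements of $\mathcal P$ that vanish on $\mathbb R\times C$ form the space $\mathcal I=\bigoplus_{j=1}^dx^{d-j}I_j$. A form in $P_j$ with $j\ge2$ also vanishes on every vector with at most one nonzero coordinate. So, at every point of the model,
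$$
x^{d-j}I_j\subseteq\ker M\qquad(2\le j\le d). \tag{9}
$$

*Step 2. Two further properties.* We show that

* **(P1)** $\ker M\subseteq\mathcal I$;
* **(P2)** for $2\le j\le d$, no other loading matrix gives a smaller value of $\dim I_j$.

Put $\sigma=\sum_a\phi_a$. For $p\in\mathcal P$ we have
$$
\mathbb E\{\sigma^2p(\beta_X,\Lambda_A\phi)^2\}=0\quad\Longrightarrow\quad p\in\mathcal I. \tag{10}
$$
Indeed, by non-degeneracy the homogeneous polynomial $\sigma\,p(x,\Lambda_A\phi)$ then vanishes identically on each $\mathbb R\times\mathbb R^T$, whereas $\sigma$ does not.

In case (a), each $\phi_a$ is a linear function of the coordinates of $\Lambda\phi$ in any one group. Let $p\in\ker M$. The polynomial $\sigma^2p(x,\Lambda_A\phi)$ is homogeneous of degree $s+3$, and each monomial in it has degree at least two in $\phi$. In each monomial, express the successive factors $\phi_a$ through different groups of $B$. This gives $q\in\mathcal Q$ with $q(x,\Lambda\phi)=\sigma^2p(x,\Lambda_A\phi)$, all of whose monomials have degree at least two in $u$. In particular $q(\beta_X,\alpha)=0$ when $\phi=0$. Now (7) and (10) give (P1). The same construction in $A$ shows that every form of degree $j\le d$ in $\phi$ equals $f(\Lambda_A\phi)$ for some $f\in P_j$. The codimension of $I_j$ is thus as large as possible, which is (P2).

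In case (b), take $\Lambda_A$ generic. Then (P2) holds, because $I_j$ is the null space of a matrix of integer polynomials in $\Lambda_A$. Write $B=B'\cup\{l_1,l_2\}$, and identify the $m$ elements of $B'$ with those of $A$. For $p'\in\mathcal P$, the polynomial $q=u_{l_1}u_{l_2}\,p'(x,u_{B'})$ belongs to $\mathcal Q$ and vanishes at $(\beta_X,\alpha)$ when $\phi=0$. By (7), its pairing with $p\in\mathcal P$ is
$$
\mathbb E\{(\Lambda\phi)_{l_1}(\Lambda\phi)_{l_2}\,p'(\beta_X,\Lambda_{B'}\phi)\,p(\beta_X,\Lambda_A\phi)\}.
$$
This bilinear form vanishes for $p\in\mathcal I$, so its rank is at most $\dim\mathcal P-\dim\mathcal I$. By (10), equality holds when $\Lambda_{B'}=\Lambda_A$ and rows $l_1,l_2$ consist of ones. Minors of the form are polynomials in $\Lambda_B$, so equality holds for almost every $\Lambda_B$. Whenever it holds, (P1) follows. The set of $\Lambda$ where equality fails is semialgebraic and does not depend on $\theta$ or $\delta$. By Fubini's theorem it is null.

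*Step 3. Identification.* By (9) and (P1), $\ker M$ is the direct sum of the spaces $x^{d-j}I_j$, $j\ge2$, and a subspace of $x^{d-1}I_1$. The operator $x\partial_x$ acts as a scalar on each summand. Hence $\theta_A$ solves (4), by (8). If $\theta_A+v$ also solves (4), then $x\partial_v$ maps $\ker M$ into $\ker M\subseteq\mathcal I$. This gives $\partial_vI_j\subseteq I_{j-1}$ for $2\le j\le d$, so $v=0$ by Lemma 1.

Now take any parameter point with the same observed law, and hence the same $M$. Write its causal effects on $A$ as $\theta_A-v$, and let $I_j'$ be the spaces defined by its loadings. Let $f\in I_j'$ with $2\le j\le d$. By (9) at that point, $x^{d-j}f(u+xv)\in\ker M$. By (P1) at the true point, $f(u+xv)=0$ for all $u\in C$ and $x\neq 0$, and by continuity also for $x=0$. Setting $x=0$ gives $I'_j\subseteq I_j$, so $I_j'=I_j$ by (P2). Differentiating at $x=0$ gives $\partial_vI_j\subseteq I_{j-1}$. Lemma 1 yields $v=0$, which proves (i).

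*Step 4. Asymptotic normality.* Uniqueness in (4) means that the $J_l$ are linearly independent, so $\Gamma$ is invertible. For $M'$ near $M$, let $\Pi(M')$ be the spectral projection of $M'^\top M'$ for its $\dim\ker M$ smallest eigenvalues. The spectral gap makes this a smooth function of $M'$. Its differential at $M$ in the direction $H$ is $-M^+H\Pi-(M^+H\Pi)^\top$. The least-squares solution $t(M')$ of $M'D(t)\Pi(M')=0$ is therefore also smooth near $M$.

Since $MD(\theta_A)\Pi=0$, the differential of $M'\mapsto M'D(\theta_A)\Pi(M')$ is
$$
H\mapsto\{HD(\theta_A)-MD(\theta_A)M^+H\}\Pi .
$$
The normal equations then show that the differential of $t$ at $M$ is $\psi$. Also $\psi(M)=0$.

By (C1)–(C2), $\sqrt K(\hat M-M)$ is asymptotically normal. The $\dim\ker M$ smallest eigenvalues of $\hat M^\top\hat M$ are thus $O_p(K^{-1})$, and the others have positive limits. So $\hat\Pi=\Pi(\hat M)$ and $\hat\theta_A=t(\hat M)$ with probability tending to one. The delta method gives the limit in (ii).

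*Step 5. The variance.* Suppose that $\Sigma_{11}=0$. Given $\Omega$, the vector $\hat{\mathbf b}$ has a positive density and $\psi_1(H_1)$ is a polynomial in it. This polynomial must be zero for almost every $\Omega$. Replace $\theta_1$ by $\theta_1+\tau$, keeping the law of $(\beta_X,\phi,\zeta,\delta,\Omega)$ fixed, and call the resulting moment matrix $M_\tau$. Then $\psi_1(M_\tau)=0$ for all $\tau$. On the other hand, (7) and (8) show that $M_\tau$ has the rank of $M$ and that $t_1(M_\tau)=\theta_1+\tau$ for small $\tau$. Differentiating gives $\psi_1(dM_\tau/d\tau)=1$ at $\tau=0$, a contradiction.

Finally, $\hat M-\hat M\hat\Pi$ converges in probability to $M$ and has the same rank with probability tending to one. Its pseudo-inverse therefore converges to $M^+$. The linear map $\hat\psi$ then converges to $\psi$, and the law of large numbers gives (iii). $\square$

### A.2 Proof of Lemma 1

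Let $N$ be the linear space of vectors $v$ with $\partial_vI_j\subseteq I_{j-1}$ for $2\le j\le d$. We must show that $N=\{0\}$.

**Case (a) and condition (S1).** Split $A$ into a set $A_0$ and $s$ further groups. In case (a) these are the given groups, any one of which may be $A_0$, and we put $h=1$. Under (S1), $A_0$ is any set of $s+1$ outcomes and the other groups have size $n$.

For each of the $s$ groups and each confounder $a$, there is a multilinear form $g_a$ of degree $h$ in the variables of that group such that $g_a(\lambda_a)\ne0$ and $g_a$ vanishes on $V_T$ whenever $a\notin T$. In case (a), take the linear form that returns $\phi_a$. Under (S1), require $g_a(\Lambda_A\phi)=0$ whenever $\phi_a=0$ and $\phi$ has at most $s$ nonzero entries. This imposes one linear equation for each monomial of degree $h$ involving at most $s$ of the other $r-1$ variables. By (S1) there are fewer than $\binom nh$ equations. So there is a nonzero solution with coefficients in the field generated by the other columns. It does not vanish at $\lambda_a$, because $\Lambda_A$ is generic.

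Fix $v\in N$ and $T\in\mathcal T$. Assign an element of $T$ to each of the $s$ groups, using every element at least once. Let $g$ be the product of the corresponding forms. It is not identically zero on $V_T$. It vanishes on $V_{T'}$ for every other $T'\in\mathcal T$, since $T\not\subseteq T'$. If $\ell$ is a linear form in the variables of $A_0$ that vanishes on $V_T$, then $g\ell\in I_d$. On $V_T$ we have $\partial_v(g\ell)=\ell(v)g$, so $\ell(v)=0$. Hence
$$
v_{A_0}\in\Lambda_{A_0}\mathbb R^T\qquad\text{for all choices of }A_0\text{ and all }T\in\mathcal T. \tag{11}
$$

In case (a), $\Lambda_{A_0}$ is injective and $\bigcap T=\emptyset$. So $v_{A_0}=0$ for every group, and $v=0$.

Under (S1), all minors of $\Lambda_A$ are nonzero. Any fixed $|T|$ rows determine a vector $w_T\in\mathbb R^T$ for which $\Lambda_Aw_T$ agrees with $v$ on those rows. Applying (11) to these rows together with each further row gives $v=\Lambda_Aw_T$. Any $2s$ or fewer columns are independent, because $m>2s$, so all the $w_T$ coincide. Their common value is supported on $\bigcap T=\emptyset$, and $v=0$.

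**Condition (S2).** Suppose that $N\ne\{0\}$. The difficulty is that an element of $N$ may depend on all the loadings. We first delete a few columns to remove this dependence.

*Step 1. Deleting columns.* The space $N$ is defined by linear equations over $F=\mathbb Q(\Lambda_A)$. Permuting the rows of $\Lambda_A$ induces an automorphism of $F$. So the set of coordinates that vanish identically on $N$ is invariant under all permutations, and must be empty. Hence there is $v\in N\cap F^m$ with no zero coordinate.

Put $\tilde\Lambda=\operatorname{diag}(v)^{-1}\Lambda_A$, and let $\tilde I_j$ be its spaces of vanishing forms. Rescaling coordinates preserves $P_j$. Thus $\dim\tilde I_j=\dim I_j$ and $\partial_{\mathbf 1}\tilde I_j\subseteq\tilde I_{j-1}$, where $\mathbf 1=(1,\dots,1)$. Since $F=\mathbb Q(\tilde\Lambda,v)$, the entries of $\tilde\Lambda$ have transcendence degree at least $mr-m$. A transcendence basis chosen among them omits at most $m$ entries. So some $r-m$ columns of $\tilde\Lambda$ form a generic matrix $\Lambda^\circ$. Let $I_j^\circ\supseteq\tilde I_j$ be its spaces of vanishing forms, for the complete architecture on those columns.

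*Step 2. Deletion changes the dimensions little.* Let $\eta_j(n)$ be the codimension of $I_j$ in $P_j$ for a generic matrix with $n$ columns. Choose $\eta_j(r)$ points of $C$ whose evaluation functionals on $P_j$ are linearly independent. Each point is a combination of at most $s$ columns. If $m$ columns are deleted uniformly at random, a given point uses a deleted column with probability at most $sm/r$. Hence $\eta_j(r-m)\ge(1-sm/r)\eta_j(r)$, and
$$
\dim I_j^\circ-\dim\tilde I_j=\eta_j(r)-\eta_j(r-m)\le\frac{sm}{r}\binom mj. \tag{12}
$$

*Step 3. Every direction is nearly invariant.* Fix $2\le j\le d$. Let $\rho(\Lambda^\circ,z)$ be the rank of the map $I^\circ_j\to P_{j-1}/I^\circ_{j-1}$ induced by $\partial_z$. For $z=\mathbf 1$ this map kills $\tilde I_j$, so $\rho(\Lambda^\circ,\mathbf 1)$ is at most the right side of (12).

The map is linear in $z$, with coefficients in $\mathbb Q(\Lambda^\circ)$. Its rank is therefore largest when the entries of $z$ are algebraically independent over that field. For such $z$, the matrix $\operatorname{diag}(z)^{-1}\Lambda^\circ$ is generic, and
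$$
\rho(\Lambda^\circ,z)=\rho(\operatorname{diag}(z)^{-1}\Lambda^\circ,\mathbf 1)=\rho(\Lambda^\circ,\mathbf 1).
$$
The same bound thus holds for each of the $m$ coordinate directions. Consequently the space
$$
U_j=\{f\in I^\circ_j:\ \partial f/\partial u_l\in I_{j-1}^\circ\ \text{for all }l\in A\}
$$
has dimension at least $\dim I_j^\circ-(sm^2/r)\binom mj$.

*Step 4. Counting leading monomials.* Order monomials lexicographically. The leading monomials of the nonzero elements of $U_j$ form a family of $\dim U_j$ subsets of size $j$. If $u^S$ leads $f\in U_j$ and $l\in S$, then $u^{S\setminus\{l\}}$ leads $\partial f/\partial u_l\in I^\circ_{j-1}$. Each $j$-set contains $j$ sets of size $j-1$, and each $(j-1)$-set lies in $m-j+1$ sets of size $j$. Double counting, as in Sperner (1928), gives
$$
\dim I^\circ_{j-1}\ge\frac{j}{m-j+1}\dim U_j .
$$
With $\kappa_j=\dim I_j^\circ/\binom mj$, we obtain $\kappa_{j-1}\ge\kappa_j-sm^2/r$.

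We have $\kappa_1=0$, because the $r-m\ge m$ generic columns span $\mathbb R^m$. Therefore
$$
\kappa_d\le(d-1)sm^2/r<sm^3/(2r)\le1/2 .
$$
But vanishing on one subspace of dimension $s$ imposes at most $\binom{d+s}s$ linear conditions on $P_d$. So (S2) gives $\kappa_d\ge1-\binom rs\binom{d+s}s/\binom md\ge1/2$. This contradiction proves the lemma. $\square$

### A.3 Proof of Theorem 2

Call a polynomial *multi-affine* if it has degree at most one in each variable. Let $\Psi(u)=(u^S)_{S\subseteq\{1,\dots,L\}}$.

*Step 1. No polynomial relations below the threshold.* Under either hypothesis of (i), we claim that for almost every $\Lambda$ no nonzero multi-affine polynomial vanishes on $\bigcup_T\Lambda\mathbb R^T$.

Suppose that $L\le sn$ with $n=\lfloor\xi\rfloor$. Split the outcomes into $s$ groups of size at most $n$, and assign $2^n$ different columns to each group. This is possible because $s2^n\le r$. Consider the particular $\Lambda$ whose columns for each group run through all zero-one vectors supported on that group. Each point of $\{0,1\}^L$ is then a sum of $s$ columns, one from each group. The values of $\Psi$ at these $2^L$ sums are linearly independent. Their determinant is thus a nonzero polynomial in $\Lambda$, which proves the claim.

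Suppose instead that $s=1$ and $\binom L{\lfloor L/2\rfloor}\le r$. If a polynomial vanishes on the $r$ lines, each of its homogeneous parts vanishes at all $r$ columns. For degree $j$, choosing $\binom Lj$ columns to be the indicators of the $j$-sets makes the evaluation matrix the identity. For almost every $\Lambda$, therefore, each part is zero.

*Step 2. Matching moments.* Fix such a $\Lambda$ and $G\in\mathcal G$. By Step 1, $\int\Psi(\Lambda\phi)\Psi(\Lambda\phi)^\top d\omega$ is positive definite. The density bounds imply that
$$
W(x)=\mathbb E\{\Psi(\Lambda\phi)\Psi(\Lambda\phi)^\top\mid\beta_X=x\}
$$
is positive definite uniformly in $x$. Let $\mathbf e_1$ be the first unit vector, and put
$$
a_t(x)=\mathbb E\{\Psi(\Lambda\phi-tx\mathbf e_1)-\Psi(\Lambda\phi)\mid\beta_X=x\}.
$$
This is $O(t)$ uniformly in $x$, and its entry for $S=\emptyset$ is zero. For small $t\ne0$, define $G'$ by
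$$
\frac{dG'}{dG}(x,\phi)=1+\Psi(\Lambda\phi)^\top W(x)^{-1}a_t(x)\in[1/2,3/2].
$$
Multiplying by $\Psi(\Lambda\phi)$ and integrating given $x$ shows two things. First, $G'\in\mathcal G$, with the same law of $\beta_X$ as $G$. Second,
$$
\mathbb E_{G'}\{\Psi(\Lambda\phi)\mid x\}=\mathbb E_G\{\Psi(\Lambda\phi-tx\mathbf e_1)\mid x\}.
$$
Translates of multi-affine polynomials are multi-affine. With $\theta'=\theta+t\mathbf e_1$, it follows that for every multi-affine $f$,
$$
\mathbb E_{G'}\{f(\theta'x+\Lambda\phi)\mid x\}=\mathbb E_G\{f(\theta x+\Lambda\phi)\mid x\}. \tag{13}
$$

*Step 3. Matching distributions.* Let $\mu$ denote $\theta\beta_X+\Lambda\phi$ under $(\theta,G)$, and $\theta'\beta_X+\Lambda\phi$ under $(\theta',G')$. Choose $c>3\sup\|\mu\|_\infty$, with the supremum taken over both. Given $(\beta_X,\phi)$, draw $\beta_Y$ from the density
$$
\prod_{l=1}^L\frac{1+3\mu_ly_l/c^2}{2c},\qquad y\in[-c,c]^L.
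$$
Its coordinates are independent with means $\mu_l$, so $\delta=\beta_Y-\mu$ satisfies (2). For fixed $y$, the density is multi-affine in $\mu$. By (13), the law of $(\beta_X,\beta_Y)$ is the same at both parameter points. With a common constant $\Omega$, the law of the data is also the same, while $\theta_1'\ne\theta_1$. This proves (i).

*Step 4. Sufficiency.* Let $\Lambda_A$ be generic, so that Lemma 1 and (P2) apply. For the stated $\mathcal Q$, equations (7)–(9) remain valid. Steps 3–5 of Appendix A.1 then require only (P1). Since $\zeta=0$ on $\mathcal G$, we have $\mathcal I\subseteq\ker M$. So (P1) is equivalent to $\operatorname{rank}M=n_0$, where $n_0=\dim\mathcal P-\dim\mathcal I$ is the largest possible rank. This is an open condition on $G$, and by (7) it does not involve $\theta$ or $\delta$.

To see that it is dense, choose $n_0$ points $(x_i,\phi_i)$ in the support of $dx\,d\omega$ whose evaluation functionals on $\mathcal P/\mathcal I$ are independent. After a small perturbation the $x_i$ are distinct. Under the uniform law on these points, $M$ is proportional to the product of a Vandermonde matrix of full column rank and an evaluation matrix of full row rank. It thus has rank $n_0$. Spreading each point over a small neighbourhood preserves this rank and gives a law $G_0$ with bounded density.

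For $G\in\mathcal G$ and $0\le\tau<1$, the mixture $(1-\tau)G+\tau G_0$ belongs to $\mathcal G$. Some minor of order $n_0$ of its matrix is a polynomial in $\tau$ that is nonzero at $\tau=1$. The rank is therefore $n_0$ for all but finitely many $\tau$. This proves (ii).

*Step 5. The threshold.* Part (i) gives both lower bounds. For $s=1$, condition (S1) holds with $n=n_r$ and $h=\lfloor n_r/2\rfloor$, which gives $L^*(r,1)\le n_r+2$.

For general $s\le r^{1/5}$, take $m=\lceil s(\xi+2\log_2\xi+8)\rceil$ and $d=\lfloor m/2\rfloor$. For large $r$ we have $m\le2s\xi$, and so $sm^3\le8r^{4/5}(\log_2r)^3\le r$. Also $2(m+1)\le6s\xi\le(12\xi)^s$ and $d+s\le2s\xi$. Using $\binom ns\le(en/s)^s$,
$$
2(m+1)\binom rs\binom{d+s}s\le(12\xi)^s(e2^\xi)^s(2e\xi)^s\le(2^8\xi^22^\xi)^s\le2^m .
$$
Since $\binom md\ge2^m/(m+1)$, condition (S2) holds. This proves (iii). $\square$

### A.4 Proof of Theorem 3

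Equations (7) and (8) hold because $\delta=0$. Now $M$ is a Gram matrix. By the non-degeneracy assumption, its kernel consists exactly of the forms of degree $d$ that vanish on every $\mathbb R\times V_i$. This space is preserved by $x\partial_x$, so $\theta$ solves (4).

Suppose that $\theta+v$ also solves (4), and fix $i$. For $j\ne i$, choose a linear form $\ell_j$ that vanishes on $V_j$ but not on $V_i$. For any linear form $\ell$ vanishing on $V_i$, the polynomial $p=x^{d-R}\,\ell\prod_{j\ne i}\ell_j$ lies in $\ker M$. Hence so does $x\partial_vp$. On $\mathbb R\times V_i$ the latter equals $x^{d-R+1}\ell(v)\prod_{j\ne i}\ell_j$, so $\ell(v)=0$. Thus $v\in V_i$ for every $i$, and $v=0$. Steps 4 and 5 of Appendix A.1 apply without change. $\square$
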